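# Exact Temporal Logic Trees by Rewriting of LTL Specifications

Claude

*Autonomous unpublished manuscript*

**Abstract.** A temporal logic tree (TLT) evaluates a linear temporal logic (LTL) formula on a transition system with one reachability computation per temporal operator. The root of the existential TLT contains every state from which some trajectory satisfies the formula, but it may contain more, and equivalent formulae may give different roots. We ask when rewriting the formula can close this gap. We prove that every finite system admits an exact rewriting if and only if the formula avoids an explicit word pattern, called a closed trap. In that case one rewriting serves all systems with at most $n$ states and, for a fixed formula, needs a number of reachability computations polynomial in $n$. Two further patterns characterize the formulae with a single rewriting that is exact on all systems. Both properties are decidable in EXPSPACE and are PSPACE-hard. Up to negation, the second class is the common fragment of LTL and ACTL. We show that it contains a formula that no one-weak Büchi automaton recognizes. This refutes one direction of Maidl's characterization of that fragment, and our patterns replace it.

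## I. Introduction

Reachability analysis is available for many dynamical systems that have no convenient finite abstraction. Gao, Abate, Jiang, Giacobbe, Xie and Johansson [1] use it to verify and control such systems against LTL specifications. Their temporal logic trees attach a set of states to each subformula, and the set at the root approximates the set of satisfying states. They note that the tree depends on how the formula is written. This freedom raises two questions:

- *repair*: given a finite system, can the formula be rewritten so that the root is exact?
- *uniform repair*: can one rewriting be exact for all systems?

In this paper we determine the formulae for which the first answer is always yes, and those for which the second is. We treat the root of the existential TLT, with each reachability operator applied to the roots of its operands. This root also serves for model checking the negated formula and for control of systems without disturbance.

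### A. Related Work

The root of a TLT is the set defined by placing a path quantifier before each temporal operator. This translation and its inverse were studied by Clarke and Draghicescu [2] and by Kupferman and Vardi [3]. Giacobazzi and Ranzato [4] analyse its loss of precision by abstract interpretation.

Uniform repair of $\varphi$ amounts to expressing $\forall\neg\varphi$ in ACTL, the universal fragment of computation tree logic (CTL). A theorem of Maidl [5] states that this is possible exactly when a one-weak Büchi automaton recognizes $\varphi$. Bojańczyk [6] showed that this automaton condition is decidable, and Ehlers [7] used it for synthesis. Among the larger logics, expressibility of an LTL formula is known to be decidable for the alternation-free $\mu$-calculus [8] and for CTL with past [9]. Necessary conditions and sufficient conditions for CTL are given in [10]. These works all seek one formula for all systems.

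In the control literature, [11] addresses conflicts between the subtasks of a TLT, and [12] enlarges an exactly solvable fragment by rewriting conjunctions.

Our method borrows from the theory of $\Sigma_2$-definable languages [13], [6], [14]. There, one inserts into a long power $u^m$ an arbitrary word over the letters of $u$, and proves completeness with Simon's factorization forests [15]. Our patterns add the requirement that all partial insertions be taken into account.

### B. Motivations

When a TLT test is inconclusive, the user has one system at hand and is free to choose the rewriting for it. This helps: $\Box\Diamond f$ can be repaired on each finite system, but not uniformly. It does not always help. For the task "reach the goal without two consecutive faults", a five-state system defeats every rewriting. To our knowledge, the boundary between these cases has not been studied.

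### C. Contributions

(1) We prove that a formula can be repaired on every finite system if and only if it has no closed trap. The rewriting then depends only on the number of states, and for a fixed formula it has polynomially many distinct subformulae (Theorem V.1).

(2) We characterize uniform repair by two similar patterns (Theorem V.2). Both properties are decidable in EXPSPACE and are PSPACE-hard (Theorem V.3).

(3) We give a formula whose root is exact on all systems although no one-weak Büchi automaton recognizes it (Theorem VI.1). Thus the condition in [5] is not necessary, and the algorithm in [6] decides a proper subclass of the common fragment of LTL and ACTL.

### D. Organization

Section II fixes notation. Section III introduces traps and shows that they prevent repair. Section IV builds the formulae used for rewriting, and Section V proves the characterizations. Section VI gives examples, and Section VII concludes.

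## II. Preliminaries

### A. Transition System

Fix a finite set $\mathcal{AP}$ of atomic propositions and let $\Sigma=2^{\mathcal{AP}}$. A transition system consists of a possibly infinite set $\mathbb S$ of states, a relation $\to$ under which every state has a successor, and a labelling $L:\mathbb S\to\Sigma$. A trajectory is an infinite path, and its trace is its sequence of labels.

### B. Reachability Analysis

For sets of states $\Omega,\Omega_1,\Omega_2$ we use three operators from [1]:

- $\mathsf{Pre}(\Omega)$ is the set of states with a successor in $\Omega$.
- $\mathcal R^{\rm M}(\Omega_1,\Omega_2)$ is the set of states from which some trajectory stays in $\Omega_1$ until it reaches $\Omega_2$.
- $\mathcal I(\Omega)$ is the set of states from which some trajectory stays in $\Omega$ forever.

### C. LTL and TLT

Every LTL formula can be put in positive form, using literals, true, false, $\wedge$, $\vee$, $\bigcirc$, $\mathsf U$ and $\Box$. We write $\Diamond\alpha$ for ${\rm true}\,\mathsf U\,\alpha$. A letter of $\Sigma$ also denotes the conjunction of literals that describes it. The *depth* of a formula is its nesting depth of temporal operators.

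**Definition II.1.** The *root* $[\![\psi]\!]\subseteq\mathbb S$ of the existential TLT of a positive formula $\psi$ is defined inductively. Literals and constants give the states that satisfy them, $\wedge$ and $\vee$ give intersection and union, and
$$[\![\bigcirc\alpha]\!]=\mathsf{Pre}([\![\alpha]\!]),\qquad [\![\alpha\,\mathsf U\,\beta]\!]=\mathcal R^{\rm M}([\![\alpha]\!],[\![\beta]\!]),\qquad [\![\Box\alpha]\!]=\mathcal I([\![\alpha]\!]).$$

Let $\mathsf{Sat}(\psi)$ be the set of states from which some trace satisfies $\psi$. By induction, $\mathsf{Sat}(\psi)\subseteq[\![\psi]\!]$.

**Remark II.1.** The appendix of [1] applies the reachability operator for $\mathsf U$ to each leaf of the left operand. This agrees with Definition II.1 when that operand is a single set node. In general it does not give an over-approximation: for $(o_1\vee o_2)\,\mathsf U\,o_3$ and a single trajectory with trace $\{o_1\}\{o_2\}\{o_3\}^\omega$, it omits the first state. We therefore apply the operator to the root. □

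**Definition II.2.** A *rewriting* of $\varphi$ is a positive formula over $\mathcal{AP}$ that is satisfied by the same infinite words as $\varphi$. A rewriting $\psi$ is *exact* on a system if $[\![\psi]\!]=\mathsf{Sat}(\varphi)$. The formula $\varphi$ is

- *repairable* if every finite system has an exact rewriting;
- *uniformly repairable* if some rewriting is exact on all systems.

If every rewriting fails on some system, then all of them fail on the disjoint union of these systems. So allowing infinite systems in the first notion gives the second.

**Remark II.2.** These notions have three readings.

(i) The test in [1, Theorem IV.1(ii)] proves that a system satisfies $\neg\varphi$ by checking that no initial state lies in the root for $\varphi$. Up to rewriting, this test is complete on finite systems exactly when $\varphi$ is repairable.

(ii) Consider a controlled system in which every state has an admissible input and each input determines the next state. The controlled operators of [1] then coincide with those above. Exactness says that the root of the controlled TLT is the set of states from which the task is feasible.

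(iii) The formula $\varphi$ is uniformly repairable if and only if $\forall\neg\varphi$ is expressible in ACTL. Indeed, negations of ACTL formulae define precisely the sets $[\![\psi]\!]$. Moreover, if $[\![\psi]\!]=\mathsf{Sat}(\varphi)$ on all single trajectories, then $\psi$ is a rewriting of $\varphi$. □

### D. Words

The *closure* ${\rm cl}(F)$ of $F\subseteq\Sigma^\omega$ consists of the infinite words all of whose finite prefixes extend to words of $F$. The set $F$ is *closed* if ${\rm cl}(F)=F$.

Fix $\varphi$ and a nondeterministic Büchi automaton $\mathcal B$ for $\varphi$ with $2^{O(|\varphi|)}$ states [16]. The *value* $h(w)$ of a nonempty finite word $w$ is a matrix indexed by pairs of states of $\mathcal B$. An entry is $2$ if some run on $w$ between the two states enters an accepting state, $1$ if there are only other runs, and $0$ if there is no run. The empty word gets a separate value $\mathbf 1$. Then $h$ is a morphism onto a finite monoid $M$. An *idempotent* will always mean an element $e=e^2\ne\mathbf 1$. We use three standard facts.

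**(F1)** For nonempty words $w_i$, whether $w_0w_1\cdots$ satisfies $\varphi$ depends only on the sequence of values $h(w_i)$.

**(F2)** (Ramsey) Every infinite word can be written as $a\,w_0w_1w_2\cdots$, where $a$ is a letter, $w_0$ is nonempty, and $w_1,w_2,\dots$ have the same idempotent value.

**(F3)** (Simon [15]) Let $W_0=\Sigma$. Let $W_{k+1}$ consist of $W_k$, $W_kW_k$, and all nonempty products of words of $W_k$ that have the same idempotent value. Then $W_{9|M|}=\Sigma^+$.

## III. Traps

This section defines the patterns and shows that no rewriting escapes them.

### A. Definitions

A comb is a way of straying from $u^\omega$ such that, after each letter, one could still finish a copy of $u$.

**Definition III.1.** A *comb* consists of a word $u\in\Sigma^+$, a nonempty finite or infinite *spine* $z=a_1a_2\cdots$, and words $v_i$ such that each $a_iv_i$ is a suffix of $u$. Put $z_i=a_1\cdots a_iv_i$. If the spine has finite length $k$, let
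$$Z=\{u,z_1,\dots,z_{k-1}\},\qquad G=Z^*z_ku^*.$$
If the spine is infinite, let $Z=\{u,z_1,z_2,\dots\}$.

**Definition III.2.** A *template* is an infinite word $T=T_0T_1\cdots$ over $\Sigma\cup\{\star\}$ with $T_0\in\Sigma$. The word $T[u^m]$ is obtained by replacing every $\star$ with $u^m$. The set $T[G]$ is obtained by replacing every $\star$, independently, with a word of $G$.

**Definition III.3.** There are three kinds of trap for $\varphi$.

- A *closed trap* is a finite comb with an ultimately periodic template $T$ such that $T[u^m]\vDash\varphi$ for all $m\ge1$, while no word of ${\rm cl}(T[G])$ satisfies $\varphi$.
- A *$\mathsf U$-trap* is a finite comb with $x\in\Sigma^+$ and $y\in\Sigma^\omega$ such that $xu^my\vDash\varphi$ for all $m\geq1$, while no word of $xGy$ satisfies $\varphi$.
- A *$\Box$-trap* is an infinite comb with $x\in\Sigma^+$ such that $xu^\omega\vDash\varphi$, while no word of $xZ^*z$ satisfies $\varphi$.

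**Example III.1.** This is a variant of an example in [6]. Take propositions $f$ (fault) and $g$ (goal), and the letters $\mathsf a=\{f\}$, $\mathsf b=\emptyset$, $\mathsf c=\{g\}$. Let
$$\varphi_1=(\neg f\vee\bigcirc\neg f)\ \mathsf U\ (g\wedge\neg f).$$
The comb with $u=\mathsf{ab}$, $z=\mathsf{aa}$ and $v_1=v_2=\mathsf b$ has $G=(\mathsf{ab})^*\mathsf{aab}(\mathsf{ab})^*$. With $T=\mathsf b\star\mathsf c^\omega$ it forms a closed trap.

Consider states $1,\dots,5$, labelled $\mathsf b,\mathsf a,\mathsf a,\mathsf b,\mathsf c$, with transitions
$$1\rightleftarrows2\to3\rightleftarrows4\to5\to5.$$
From state $1$, this system unfolds into the tree of prefixes of ${\rm cl}(T[G])$. By the two lemmas below, state $1$ lies in the root of every rewriting of $\varphi_1$, although it is not in $\mathsf{Sat}(\varphi_1)$. □

### B. Effect of Traps on TLT

The *nodes* of a set $F\subseteq\Sigma^\omega$ are the nonempty finite prefixes of its words. They form a transition system $\mathsf{TS}_F$, in which $t\to ta$ and each node is labelled by its last letter. Define $(F,t)\Vdash\psi$ in the same way as $t\in[\![\psi]\!]$ in $\mathsf{TS}_F$, except that every trajectory witnessing an operator $\Box$ must converge to a word of $F$. This relation is monotone in $F$.

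**Lemma III.1.**

(i) If $F$ is closed, then $\Vdash$ is membership in the root, and all traces from one-letter nodes lie in $F$. If $F$ is also $\omega$-regular, then $\mathsf{TS}_F$ has a finite quotient that preserves traces and roots.

(ii) If $(F,t)\Vdash\psi$, then $(F',t)\Vdash\psi$ for some nonempty closed $F'\subseteq F\cap t\Sigma^\omega$.

*Proof.* (i) By closedness, every trajectory converges to a word of $F$. Identify nodes $t$ that have the same last letter and the same residual $\{y:ty\in F\}$. This is a bisimulation, and an $\omega$-regular set has finitely many residuals.

(ii) We use induction on $\psi$. For a literal or true, take one word. For $\wedge$, $\vee$, $\bigcirc$ and $\mathsf U$, take the union of the finitely many sets given by the induction hypothesis. For $\Box\alpha$, let $y\in F$ be the witness, and let $F_i$ be the set given for $\alpha$ at the prefix of $y$ of length $i\ge|t|$. The words of $F_i$ agree with $y$ on their first $i$ letters, so $\{y\}\cup\bigcup_iF_i$ is closed. ∎

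**Lemma III.2.** Let $\psi$ be a positive formula.

(i) For a finite comb, a template $T$, and $m$ greater than the depth of $\psi$, if $T[u^m]\vDash\psi$ then $(T[G],T_0)\Vdash\psi$.

(ii) For an infinite comb and $x\in\Sigma^+$ with first letter $a$, if $xu^\omega\vDash\psi$ then $(xZ^*z,a)\Vdash\psi$.

*Proof.* (i) Let $w=T[u^m]$, $F=T[G]$ and $P_j=(T_0\cdots T_j)[G]$. For each position $i$ of $w$ and each $d<m$ we define a set $N_d(i)$ of nodes.

If position $i$ comes from a letter $T_j\in\Sigma$, put $N_d(i)=P_j$. Otherwise $i$ lies in a copy of $u$ within the factor $u^m$ that replaces some $T_j=\star$. Let $v$ be the rest of this copy after $i$, and let $q$ be the number of later copies in the factor. Then $N_d(i)$ consists of the words $t$ that end with the letter $w[i]$ and are either

- *late*: $tv\in P_j$; or
- *early*: $q\ge d$ and $tv\in P_{j-1}Z^*$.

Note that $N_d(i)\subseteq N_{d-1}(i)$. We claim that if $\theta$ has depth at most $d$ and holds at position $i$, then $(F,t)\Vdash\theta$ for all $t\in N_d(i)$. The case $i=0$ proves (i).

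We use induction on $\theta$. Literals and Boolean operators are immediate. For a temporal operator, $d\geq1$. We build a trajectory from $t$ and pair each of its nodes with a position $i'$ such that the node lies in $N_{d-1}(i')$.

The trajectory appends $w[i+1],w[i+2],\dots$ in turn. If $i$ is inside a factor $u^m$, it starts in a mode, early or late, that witnesses $t\in N_d(i)$. It enters each new factor in early mode. Within a factor it keeps its mode, which is possible because $Z^*u\subseteq Z^*$ and $Gu\subseteq G$.

There is one exception. Suppose that, in early mode, it completes the copy with $q=d-1$, at a node $t'\in P_{j-1}Z^*$. Early mode always starts with $q\ge d$, so this copy lies entirely after $i$. The trajectory now appends $z_k$. We pair $t'a_1\cdots a_\ell$ with the position of this copy after which the rest is $v_\ell$. That node is early for $\ell<k$ and late for $\ell=k$. The letters of $v_k$ lead back to the end of the copy, and the trajectory continues in late mode.

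This trajectory has three properties:

- Its second node is paired with $i+1$.
- It visits every position $i'\ge i$, and before the first such visit it uses only positions in $[i,i')$.
- It converges to a word of $F$, since every $\star$ receives a word of $G$.

With the induction hypothesis, they prove the claim for $\bigcirc$, $\mathsf U$ and $\Box$.

(ii) Let $w=xu^\omega$. For a position $i$ in $x$, let $N(i)$ contain only the prefix ending at $i$. For a later position, let $N(i)$ consist of the words $t$ that end with $w[i]$ and satisfy $tv\in xZ^*$, with $v$ as above. We prove the same claim.

Appending $w[i+1]$ maps $N(i)$ into $N(i+1)$, which settles $\bigcirc$ and $\mathsf U$. For $\Box$, follow $w$ to the end of a copy of $u$ lying entirely after $i$. This gives a node $t'\in xZ^*$. Then append $z$. Each $t'a_1\cdots a_\ell$ lies in $N(i')$ for some position $i'$ of that copy, and $t'z\in xZ^*z$. ∎

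**Corollary III.1.** A formula with a closed trap is not repairable. A formula with a $\mathsf U$-trap or a $\Box$-trap is not uniformly repairable.

*Proof.* For a closed trap, $F={\rm cl}(T[G])$ is closed and $\omega$-regular. In the finite quotient of $\mathsf{TS}_F$, the state $T_0$ lies outside $\mathsf{Sat}(\varphi)$. By Lemma III.2(i), it lies in the root of every rewriting.

For the other traps, let $F$ be $xGy$ or $xZ^*z$, and let $\psi$ be a rewriting. Lemmas III.2 and III.1(ii) give a closed $F'\subseteq F$ such that $\psi$ is not exact on $\mathsf{TS}_{F'}$. ∎

## IV. Construction of Rewritings

We would like a formula to say that some path reads a word of value $\sigma$ and then satisfies $\beta$. A root cannot express this in general. We show that it can approximate it within any relaxed notion of "reading" that is closed under combs.

For an idempotent $e$, let $\Gamma_e$ be the set of pairs $(a,\tau)\in\Sigma\times M$ such that some word of value $e$ has a suffix $av$ with $h(v)=\tau$. Concatenate one such word for each pair, followed by one more word of value $e$, and call the result $u_e$. It has value $e$. For each $(a,\tau)\in\Gamma_e$, it has a suffix $av$ with $h(v)=\tau e$.

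Hence every nonempty sequence of pairs $(a_i,\tau_i)\in\Gamma_e$ defines a comb with $u=u_e$ and $h(v_i)=\tau_ie$. We call these combs *normal*.

Consider relations $\Rightarrow_\sigma$, $\sigma\in M$, on the states of a system. A state $p$ is an *$e$-hub* if $p\Rightarrow_ep$. A state $c$ has an *$e$-tooth* to $p$ if $c\Rightarrow_{\tau e}p$ for some $\tau$ with $(L(c),\tau)\in\Gamma_e$.

**Definition IV.1.** The relations form a *reading of index $N$* if the following hold.

**(R0)** The states can be coloured with at most $N$ colours so that $s\Rightarrow_\sigma s'$ depends only on $\sigma$ and the colours of $s$ and $s'$.

**(R1)** Every state satisfies $s\Rightarrow_{\mathbf 1}s$. If $s\to s'$, then $s\Rightarrow_{h(L(s'))}s'$. If $s\Rightarrow_\sigma s'\Rightarrow_\tau s''$, then $s\Rightarrow_{\sigma\tau}s''$.

**(R2)** Let $p,r$ be $e$-hubs and $p\to c_1\to\dots\to c_k$ with $k\geq1$. If $c_1,\dots,c_{k-1}$ have $e$-teeth to $p$ and $c_k$ has an $e$-tooth to $r$, then $p\Rightarrow_er$.

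**Remark IV.1.** Assume only (R1). Take a finite or infinite path $p\to c_1\to c_2\to\cdots$ in which each $c_i$ has an $e$-tooth to a state $p_i$. It defines a normal comb with $a_i=L(c_i)$ and $p\Rightarrow_{h(z_i)}p_i$. □

A *context* $C$ is a positive formula with a placeholder, and $C[\beta]$ is the result of substituting $\beta$ for it.

**Definition IV.2.** Let $(C^\sigma)_{\sigma\in M}$ be a family of contexts.

- It *covers* $V\subseteq\Sigma^*$ if, for all $\beta$ and in every infinite word, $C^{h(v)}[\beta]$ holds at position $i$ whenever positions $i+1,\dots,i+|v|$ spell $v\in V$ and $\beta$ holds at $i+|v|$.
- It is *$N$-sound* if, for all $\beta$ and every reading of index $N$, each $s\in[\![C^\sigma[\beta]]\!]$ satisfies $s\Rightarrow_\sigma s'$ for some $s'\in[\![\beta]\!]$.

Given such a family and a formula $\gamma$, let $R_0=\gamma$ and $R_{j+1}=\gamma\wedge C^e[R_j]$. Define
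$$\mathsf{Rep}_e(\gamma)=R_N,\qquad \mathsf{Tooth}_e(\gamma)=\bigvee_{(a,\tau)\in\Gamma_e}\big(a\wedge C^\tau[\mathsf{Rep}_e(\gamma)]\big).$$
Positions $b_0<b_1<\cdots$ of a word are *$e$-spaced* if each interval $(b_j,b_{j+1}]$ spells a word of $V$ with value $e$. For $e$-hubs, write $p\succ p'$ if $p\Rightarrow_ep'$ holds and $p'\Rightarrow_ep$ does not.

**Lemma IV.1.** Let the family be $N$-sound and cover a suffix-closed set $V$. In (ii)–(iv), fix a reading of index $N$.

(i) Let $b_0,\dots,b_N$ be $e$-spaced and let $\gamma$ hold at all of them. Then $\mathsf{Rep}_e(\gamma)$ holds at $b_0$. If $b_{-1},b_0$ are also $e$-spaced, then $\mathsf{Tooth}_e(\gamma)$ holds throughout $(b_{-1},b_0]$.

(ii) Each $s\in[\![\mathsf{Rep}_e(\gamma)]\!]$ satisfies $s\Rightarrow_ep$ for some $e$-hub $p\in[\![\gamma]\!]$. Each state of $[\![\mathsf{Tooth}_e(\gamma)]\!]$ has an $e$-tooth to some $e$-hub in $[\![\gamma]\!]$.

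(iii) There is no chain $p_0\succ p_1\succ\dots\succ p_N$.

(iv) Let $p\to c_1\to c_2\to\cdots$ be a finite or infinite path from an $e$-hub, where each $c_i$ has an $e$-tooth to an $e$-hub $p_i$. Then either $p\succ p_i$ for some $i$, or $p\Rightarrow_ep_i\Rightarrow_ep$ for all $i$.

*Proof.* (i) The first claim follows from covering. For the second, take a position with letter $a$, and let $v$ be the rest of the interval. Then $v\in V$ and $(a,h(v))\in\Gamma_e$, so covering applies again.

(ii) Soundness gives $s=s_0\Rightarrow_e\dots\Rightarrow_es_N$ within $[\![\gamma]\!]$. Some $s_i$ and $s_j$ with $i<j$ share a colour. By (R1) and (R0), $s\Rightarrow_es_j\Rightarrow_es_j$. The second claim follows by soundness of $C^\tau$.

(iii) Some $p_i$ and $p_j$ with $i<j$ share a colour. Since $p_{i+1}\Rightarrow_ep_j$, (R0) gives $p_{i+1}\Rightarrow_ep_i$, a contradiction.

(iv) If $p_j\Rightarrow_ep$ for all $j<i$, then $c_1,\dots,c_{i-1}$ have $e$-teeth to $p$, so $p\Rightarrow_ep_i$ by (R2). Apply this to the least $i$ for which $p_i\Rightarrow_ep$ fails, or to every $i$ if there is none. ∎

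**Lemma IV.2.** For every $N\ge1$, there is an $N$-sound family that covers $\Sigma^*$. For fixed $\varphi$, the number of distinct subformulae that $C^\sigma[\beta]$ adds to those of $\beta$ is polynomial in $N$.

*Proof.* See Appendix A. The proof is by induction along (F3). A long product of words of value $e$ is handled by $N$ nested until operators, and Lemma IV.1(iii) shows that this is enough. ∎

## V. Repair via Traps

This section solves the following problem.

**Problem V.1.** Given an LTL formula $\varphi$, determine whether it is repairable and whether it is uniformly repairable.

Call $(a,\sigma,e)$ *accepting* if $a\in\Sigma$, $\sigma\neq\mathbf 1$, $e$ is idempotent, and $aw_0w_1\cdots\vDash\varphi$ whenever $h(w_0)=\sigma$ and $h(w_i)=e$ for $i\ge1$. Given $N$, the family of Lemma IV.2, and formulae $\gamma_e$, put
$$\psi=\varphi\wedge\bigvee_{(a,\sigma,e)\text{ accepting}}\big(a\wedge C^\sigma[\mathsf{Rep}_e(\gamma_e)]\big),\tag{1}$$
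with $\varphi$ in positive form. Suppose that $\gamma_e$ holds at all positions of every infinite $e$-spaced sequence. Then $\varphi$ implies the disjunction, by (F1), (F2) and Lemma IV.1(i). Hence $\psi$ is a rewriting of $\varphi$.

### A. Finite Systems

**Theorem V.1.** For any LTL formula $\varphi$, the following are equivalent:

(i) $\varphi$ is repairable;

(ii) $\varphi$ has no closed trap;

(iii) there is a polynomial $P_\varphi$ such that, for every $n$, some rewriting with at most $P_\varphi(n)$ distinct subformulae is exact on all systems with at most $n$ states.

*Proof.* Clearly (iii) implies (i), and (i) implies (ii) by Corollary III.1. Assume (ii). Let $\psi$ be given by (1) with $N=n$ and $\gamma_e={\rm true}$. Its size is bounded by Lemma IV.2. Take a system with at most $n$ states and a state $s_0\notin\mathsf{Sat}(\varphi)$. We show that $s_0\notin[\![\psi]\!]$.

*Step 1: choose the relations.* An *arrow* is a triple $(s,\sigma,s')$ with $\sigma\ne\mathbf 1$. The *words* of an infinite arrow path $(s_0,\sigma_1,s_1)(s_1,\sigma_2,s_2)\cdots$ are the words $L(s_0)w_1w_2\cdots$ with $h(w_i)=\sigma_i$. By (F1), either all of them satisfy $\varphi$ or none does. Call a set of arrows *safe* if none of its paths from $s_0$ has a word that satisfies $\varphi$.

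The arrows $(s,h(L(s')),s')$ with $s\to s'$ form a safe set. Extend it to a maximal safe set $A$. Let $\Rightarrow_{\mathbf 1}$ be equality, and otherwise let $s\Rightarrow_\sigma s'$ mean $(s,\sigma,s')\in A$. Giving each state its own colour yields (R0). By (F1), adding the composite of two consecutive arrows preserves safety, so maximality yields (R1).

*Step 2: verify (R2).* Assume the hypotheses of (R2) and take the comb of Remark IV.1. Then
$$p\Rightarrow_{h(w)}p\ \ (w\in Z),\qquad p\Rightarrow_{h(z_k)}r,\qquad r\Rightarrow_{h(u)}r.\tag{2}$$
Suppose that $(p,e,r)\notin A$. Then $A\cup\{(p,e,r)\}$ is not safe. Its paths from $s_0$ whose words satisfy $\varphi$ form a nonempty $\omega$-regular set over the finite alphabet of arrows. Choose an ultimately periodic one.

In this path, replace each arrow of $A$ by a fixed word of its value, replace $(p,e,r)$ by $\star$, and prepend $L(s_0)$. The result is an ultimately periodic template $T$. Since $h(u^m)=e$, we have $T[u^m]\vDash\varphi$ for all $m\ge1$.

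After its first letter, a word of $T[G]$ is a sequence of pieces: the fixed words, words of $Z$, the word $z_k$, and the word $u$. The pieces are nonempty and finite in number. By König's lemma, every word of ${\rm cl}(T[G])$ is also such a sequence, except that it may remain in one $\star$ forever, reading a word of $Z^\omega$ or $Z^*z_ku^\omega$. By (2), it is in every case a word of an $A$-path from $s_0$, so it does not satisfy $\varphi$. We have found a closed trap, contradicting (ii).

*Step 3: conclude.* Suppose that $s_0\in[\![\psi]\!]$. Soundness and Lemma IV.1(ii) give an accepting triple $(L(s_0),\sigma,e)$ and states with $s_0\Rightarrow_\sigma s\Rightarrow_ep\Rightarrow_ep$. Repeating the last arrow forever contradicts the safety of $A$. ∎

### B. Arbitrary Systems

**Theorem V.2.** An LTL formula $\varphi$ is uniformly repairable if and only if it has neither a $\mathsf U$-trap nor a $\Box$-trap. The same condition characterizes expressibility of $\forall\neg\varphi$ in ACTL.

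*Proof.* By Corollary III.1 and Remark II.2(iii), it remains to construct a rewriting when there is no such trap. Let $N=2^{|M|}$ and
$$\eta^e_0={\rm true},\qquad\eta^e_{j+1}=\bigcirc\Box\,\mathsf{Tooth}_e(\eta^e_j).$$
By Lemma IV.1(i) and induction, every $\eta_j^e$ holds at all positions of an infinite $e$-spaced sequence. Let $\psi$ be the rewriting (1) with $\gamma_e=\eta^e_N$. Take any system.

*Step 1: choose the relations.* Let $\mathsf{Fut}(s)$ be the set of traces from $s$ with the first letter removed. Colour $s$ by
$$\kappa(s)=\{h(x): x\in\Sigma^+,\ xy\nvDash\varphi\text{ for all }y\in\mathsf{Fut}(s)\}.$$
By (F1), the condition depends only on $h(x)$. Let $s\Rightarrow_\sigma s'$ mean $\kappa(s)\sigma\subseteq\kappa(s')$. Then (R0) holds. So does (R1), since $s\to s'$ implies $L(s')\mathsf{Fut}(s')\subseteq\mathsf{Fut}(s)$.

*Step 2: verify (R2).* Under the hypotheses of (R2), Remark IV.1 again gives a comb that satisfies (2). Let $h(x)\in\kappa(p)$ and $y\in\mathsf{Fut}(r)$. By (2), $h(xw)\in\kappa(r)$ for all $w\in G$, so no word of $xGy$ satisfies $\varphi$. As there is no $\mathsf U$-trap, $xu^my\nvDash\varphi$ for some $m\geq1$, and hence $xuy\nvDash\varphi$ by (F1). Since $y$ was arbitrary, $h(x)e\in\kappa(r)$. Thus $p\Rightarrow_er$.

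*Step 3: conclude.* Suppose that $s\in[\![\psi]\!]\setminus\mathsf{Sat}(\varphi)$, through the accepting triple $(a,\sigma,e)$. Then $h(a)\in\kappa(s)$. Put $\rho=h(a)\sigma e$ and choose $x$ with $h(x)=\rho$. We have $\rho e=\rho$ and $xu_e^\omega\vDash\varphi$. By soundness and Lemma IV.1(ii), some $e$-hub $p\in[\![\eta_N^e]\!]$ has $\rho\in\kappa(p)$.

Now let $p\in[\![\eta^e_{j+1}]\!]$ be any $e$-hub with $\rho\in\kappa(p)$. There is an infinite path $p\to c_1\to c_2\to\cdots$ in which each $c_i$ has an $e$-tooth to an $e$-hub $p_i\in[\![\eta^e_j]\!]$. Take the comb of Remark IV.1. Its spine $z$ lies in $\mathsf{Fut}(p)$.

If $p_i\Rightarrow_ep$ for all $i$, then $h(xw)\in\kappa(p)$ for all $w\in Z^*$. No word of $xZ^*z$ then satisfies $\varphi$, which gives a $\Box$-trap. So by Lemma IV.1(iv), $p\succ p_i$ for some $i$, and $\rho=\rho e\in\kappa(p_i)$. Repeating this step $N$ times contradicts Lemma IV.1(iii). ∎

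### C. Decision Algorithm

**Theorem V.3.** Repairability and uniform repairability of a given LTL formula are decidable in EXPSPACE and are PSPACE-hard.

*Proof.* The two preceding proofs use only normal combs, so it suffices to search for traps with normal combs. We do so nondeterministically in space polynomial in the size of $\mathcal B$, and then apply Savitch's theorem. Membership in $M$ or $\Gamma_e$ is tested by guessing a word letter by letter. We order matrices entrywise. We also view a matrix as a set of edges between states of $\mathcal B$, with the entries $2$ as accepting edges.

*Finite combs.* Guess an idempotent $e$ and matrices $X$ and $Y\ge e$. Then guess the pairs $(a_i,\tau_i)\in\Gamma_e$ one at a time, storing only $h(a_1\cdots a_i)$. Check that $h(z_i)\le Y$ for $i<k$ and that $h(z_k)=X$. Extend $\mathcal B$ to the alphabet $\Sigma\cup\{\star\}$ in two ways, with acceptance on transitions.

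- In $\mathcal B_1$, the $\star$-transitions are the edges of $e$.
- In $\mathcal B_2$, they are the paths of the form $Y^*Xe^*$, accepting when they contain an accepting edge. When searching for closed traps, also add a $\star$-transition to an accepting sink from each state that has an accepting infinite path of the form $Y^\omega$ or $Y^*Xe^\omega$.

For any $m\geq 1$, the automaton $\mathcal B_1$ accepts $T$ if and only if $T[u^m]\vDash\varphi$. The automaton $\mathcal B_2$ accepts $T$ if some word of $T[G]$, respectively of ${\rm cl}(T[G])$, satisfies $\varphi$. The converse holds when $Y$ is the entrywise maximum of $h(Z)$.

Thus a trap exists exactly when, for some guess, some template is accepted by $\mathcal B_1$ and rejected by $\mathcal B_2$. For $\mathsf U$-traps, we restrict to templates $x\star y$. This is a non-inclusion problem for Büchi automata. It is solvable in polynomial space [17], and it has an ultimately periodic witness whenever it has a witness.

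*Infinite combs.* Guess $e$, a matrix $Y\ge e$, and $\rho\ne\mathbf 1$ in $M$, and check that $xu_e^\omega\vDash\varphi$ when $h(x)=\rho$. We need a spine $z$ with two properties. First, $\mathcal B$ rejects $z$ from every state that is reachable from an initial state along $\rho Y^*$. Second, for each $i$ there is $(a_i,\tau_i)\in\Gamma_e$ with $h(a_1\cdots a_i)\tau_ie\le Y$. As above, a $\Box$-trap exists exactly when some guess admits such a spine. A deterministic automaton that stores $h(a_1\cdots a_i)$ checks the second property. Its product with the complement automaton of [17] can be tested for emptiness in polynomial space.

*Hardness.* Given a formula $\theta$, consider $(\neg f\vee\bigcirc\neg f)\,\mathsf U\,(g\wedge\neg f\wedge\bigcirc\theta)$. If $\theta$ is unsatisfiable, then false is a rewriting that is exact on all systems. Otherwise $\theta$ has an ultimately periodic model $y$, and the comb of Example III.1 forms a closed trap with $T=\mathsf b\star\mathsf cy$. The claim follows because LTL satisfiability is PSPACE-complete [18]. ∎

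## VI. Examples

### A. Safety and Recurrence

A *safety formula* is one whose set of models is closed.

**Corollary VI.1.** Every safety formula is repairable. So is every formula whose only temporal operators are $\Diamond$ and $\Box$.

*Proof.* Suppose there is a closed trap. Its template must contain a $\star$. Let $x$ be the part before the first one.

The words $T[u^m]$ converge to $xu^\omega$. For a safety formula, this limit satisfies $\varphi$. It also lies in ${\rm cl}(T[G])$, a contradiction.

In the second case, write $\varphi$ using $\neg$, $\wedge$ and $\Diamond$, and let $m$ exceed the number of $\Diamond$-subformulae. Each of these changes its truth value at most once along $T[u^m]$. So every factor $u^m$ contains a copy of $u$ such that all of them are constant on that copy and the next position. Insert $z_k$ after this copy in every factor. Match each inserted position with a position of the copy that carries the same letter.

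By induction, every subformula keeps its truth value at the old positions and has equal values at matched positions. The new word therefore satisfies $\varphi$. It lies in $T[G]$, a contradiction. ∎

In particular, $\Box\Diamond f$ is repairable. It has the $\Box$-trap with $x=\mathsf b$, $u=\mathsf{ab}$, $z=\mathsf b^\omega$ and all $v_i$ empty. So it is not uniformly repairable, in agreement with [19].

Templates with infinitely many $\star$ are needed in Theorem V.1. The formula $\Box\Diamond g\wedge\Diamond\Box(\neg f\vee\bigcirc\neg f)$ has a closed trap with the comb of Example III.1 and $T=(\mathsf c\,\star)^\omega$. It has none with finitely many $\star$, because its truth does not depend on any finite prefix.

### B. An Exact Tree Without a One-Weak Automaton

A Büchi automaton is *one-weak* if each of its strongly connected components is a single state. A formula recognized by such an automaton is uniformly repairable [5].

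This also follows from Theorem V.2. For large $m$, an accepting run on $xu^my$ stays in one state during a whole copy of $u$. That state loops on every letter of $u$, so $z_k$ can be inserted there. Likewise, an accepting run on $xu^\omega$ ends in an accepting state that can read any spine.

The converse, also asserted in [5], is false.

**Theorem VI.1.** Let $\varphi_1$ be as in Example III.1, and let
$$\theta=\Diamond\big(\neg f\wedge\bigcirc(f\wedge\bigcirc(f\wedge\bigcirc\neg f))\big),\qquad\varphi_2=\neg f\wedge(\varphi_1\vee\theta).$$
Then $[\![\varphi_2]\!]=\mathsf{Sat}(\varphi_2)$ on every transition system, but no one-weak Büchi automaton recognizes $\varphi_2$.

*Proof.* Exactness is preserved by $\bigcirc$, by $\Diamond$, and by conjunction with a literal. So $\neg f\wedge\theta$ is exact.

Let $s_0\in[\![\neg f\wedge\varphi_1]\!]$. There is a path $s_0\to\dots\to s_k$ such that $s_k$ satisfies $g\wedge\neg f$, and every earlier state satisfies $\neg f$ or has a successor that does. If no two consecutive states of the path satisfy $f$, then any trajectory extending it satisfies $\varphi_1$.

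Otherwise, let $s_i,s_{i+1}$ be the first such pair. Then $i\ge1$, the state $s_{i-1}$ satisfies $\neg f$, and $i+1<k$. Hence $s_{i+1}$ has a successor $s'$ that satisfies $\neg f$. Any trajectory extending $s_0\cdots s_{i+1}s'$ satisfies $\theta$. In both cases $s_0\in\mathsf{Sat}(\varphi_2)$.

Now suppose that a one-weak automaton with $n$ states recognizes $\varphi_2$. It accepts $\mathsf b(\mathsf{ab})^n\mathsf c^\omega$. An accepting run changes state at most $n-1$ times, so it stays in one state during some copy of $\mathsf{ab}$. That state loops on $\mathsf a$. The automaton therefore also accepts
$$\mathsf b(\mathsf{ab})^i\,\mathsf{aa}\,(\mathsf{ab})^j\mathsf c^\omega$$
for some $i\geq0$ and $j\ge1$. This word violates $\varphi_1$. It also violates $\theta$, because its maximal blocks of $\mathsf a$ have length one or three. This is a contradiction. ∎

Explicitly, $\forall\neg\varphi_2$ is equivalent to the following ACTL formula, where $\mathsf W$ is weak until:
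$$f\vee\Big(\mathsf A\big[(f\vee\neg g)\ \mathsf W\ (f\wedge\mathsf{AX}f)\big]\wedge\mathsf{AG}\big(f\vee\mathsf{AX}(\neg f\vee\mathsf{AX}(\neg f\vee\mathsf{AX}f))\big)\Big).$$
The last conjunct forces a third fault after the first two of a block. A double fault thereby becomes visible at a single state.

The formulae $\varphi_2$, $\Box\Diamond f$ and $\varphi_1$ show, in this order, that the following inclusions are strict:
$$\text{one-weak}\ \subsetneq\ \text{uniformly repairable}\ \subsetneq\ \text{repairable}\ \subsetneq\ \text{LTL}.$$
The results of [6] and [7] are unaffected as statements about one-weak automata.

## VII. Conclusions and Future Work

We have determined when rewriting removes the conservatism of the root of an existential TLT. On finite systems, closed traps are the only obstruction. In their absence, polynomially many reachability computations suffice for a fixed formula. For a rewriting valid on all systems, the obstructions are $\mathsf U$-traps and $\Box$-traps, which gives a corrected description of the common fragment of LTL and ACTL.

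We leave open the exact complexity of the two decision problems and the best degree of $P_\varphi$, which in our construction grows with $|M|$. Controlled systems with disturbances are not covered and are a natural next case.

## Appendix A. Proof of Lemma IV.2

Let $V_k$ be the set of suffixes of words of $W_k$, including the empty word. We construct an $N$-sound family $(C_k^\sigma)$ that covers $V_k$. By (F3), the case $k=9|M|$ proves the lemma.

**Construction.** Put $C_0^{\mathbf 1}[\beta]=\beta$. For $\sigma\ne\mathbf 1$, put
$$C_0^\sigma[\beta]=\bigvee_{a\in\Sigma,\ h(a)=\sigma}\bigcirc(a\wedge\beta),$$
where an empty disjunction is false. This family covers $V_0$, and it is sound by (R1).

Given the family of level $k$, form $\mathsf{Rep}_e$ and $\mathsf{Tooth}_e$ from it. For an idempotent $e$ and a formula $\beta$, let $J=(N+1)^2$ and define
$$\delta=\bigvee_{j=1}^{J}(C^e_k)^j[\beta],\qquad\gamma_0={\rm true},\qquad\gamma_{j+1}=\bigcirc\big(\mathsf{Tooth}_e(\gamma_j)\ \mathsf U\ \mathsf{Tooth}_e(\delta)\big),$$
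$$D^e[\beta]=\delta\vee\mathsf{Rep}_e(\gamma_N).$$
Here $(C^e_k)^j$ denotes $j$-fold substitution. Finally, let
$$C_{k+1}^\sigma[\beta]=\bigvee_{\tau\tau'=\sigma}C_k^\tau\big[C_k^{\tau'}[\beta]\big]\ \vee\bigvee_{\substack{\tau e=\sigma\\ e\text{ idempotent}}}C_k^\tau\big[D^e[\beta]\big].$$

**Covering.** A word of $V_{k+1}$ either lies in $V_kV_k$, or is a word of $V_k$ followed by $m\ge1$ words of $W_k$ with the same idempotent value $e$. So it suffices to show the following: if $b_0,\dots,b_m$ are $e$-spaced, $m\geq1$, and $\beta$ holds at $b_m$, then $D^e[\beta]$ holds at $b_0$.

The formula $\delta$ holds at $b_i$ whenever $\max(0,m-J)\le i<m$. This settles the case $m\le J$.

Let $m>J$. We show by induction on $j\le N$ that $\gamma_j$ holds at $b_i$ for $0\le i<m-j(N+1)$. The case $j=0$ is trivial. For the step from $j<N$ to $j+1$, put $i^*=m-(j+1)(N+1)$. Then
$$i^*\ge m-J\ge1,\qquad i^*+N<m-j(N+1).$$
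Thus $\delta$ holds at $b_{i^*},\dots,b_{i^*+N}$, and $\gamma_j$ holds at $b_0,\dots,b_{i^*+N}$. By Lemma IV.1(i), $\mathsf{Tooth}_e(\delta)$ holds at $b_{i^*}$, and $\mathsf{Tooth}_e(\gamma_j)$ holds throughout $(b_0,b_{i^*}]$. Hence $\gamma_{j+1}$ holds at $b_i$ for all $i<i^*$.

Since $N<m-N(N+1)$, the formula $\gamma_N$ holds at $b_0,\dots,b_N$. So $\mathsf{Rep}_e(\gamma_N)$ holds at $b_0$.

**Soundness.** Fix a reading of index $N$. Call a state $s$ *good* if $s\Rightarrow_es'$ for some $s'\in[\![\beta]\!]$. By (R1), it suffices to show that all states of $[\![D^e[\beta]]\!]$ are good.

The states of $[\![\delta]\!]$ are good, by soundness at level $k$. Also, if $s\Rightarrow_es'$ and $s'$ is good, then $s$ is good. By Lemma IV.1(ii), it remains to show that every $e$-hub in $[\![\gamma_N]\!]$ is good.

Let $p\in[\![\gamma_{j+1}]\!]$ be an $e$-hub that is not good. By Lemma IV.1(ii), there is a path $p\to c_1\to\dots\to c_\ell$ with $\ell\ge1$ in which each $c_i$ has an $e$-tooth to an $e$-hub $p_i$. Here $p_i\in[\![\gamma_j]\!]$ for $i<\ell$, and $p_\ell\in[\![\delta]\!]$.

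The hub $p_\ell$ is good, so $p\Rightarrow_ep_\ell$ fails. By Lemma IV.1(iv), $p\succ p_i$ for some $i<\ell$. This $p_i$ lies in $[\![\gamma_j]\!]$ and is not good. Starting from $[\![\gamma_N]\!]$ and repeating the step $N$ times contradicts Lemma IV.1(iii).

**Size.** Count equal subformulae once. For fixed $\varphi$, the formula $C_{k+1}^\sigma[\beta]$ is built with $O(N^2)$ applications of contexts of level $k$ and $O(N^2)$ further operators. After $9|M|$ levels, the number of added subformulae is $O(N^{18|M|})$. ∎
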